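# The limits of finite convergence in polynomial conic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dickinson and Povh relax polynomial conic problems using copies of the given cones, and expect an analogue of Nie's finite convergence theorem. At a nondegenerate minimizer the second-order condition reads $H+\Sigma\succ0$, where $\Sigma$ comes from the curvature of the cones. We show that $H\succ0$ gives finite convergence of a semidefinite strengthening of their hierarchy.

For a Baire-typical smooth cone of any dimension at least three, and for an explicit three-dimensional cone, no finite method does essentially better. If $H$ has a negative eigenvalue then, outside a null and meagre set of objectives, the optimal value cannot be obtained by finitely many elementary operations and exact convex programs. These programs may be chosen adaptively, and may use the cone, its dual and all convex sets definable in the real exponential field.

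For three-dimensional cones over positively curved o-minimal curves, we characterize when objective-independent semidefinite hierarchies can converge finitely for generic nondegenerate objectives. For the cone of $\mathbb E|u-Z|$ this is impossible if $Z$ is normal. If $Z$ is gamma, it is possible exactly for integer shape. If $Z$ is Student's $t$, it is possible exactly for rational degrees of freedom.

**Keywords:** *polynomial conic optimization; finite convergence; conic lifts; derivations; o-minimality*

**Mathematics Subject Classification:** *90C23; 90C25; 03C64; 12H05*

## 1 Introduction

A polynomial conic problem asks for the minimum of a polynomial subject to polynomial vectors lying in closed convex cones. The hierarchy of Dickinson and Povh [4] needs no algebraic description of these cones, and its higher levels only use more copies of them. It therefore applies to any cone for which a solver is available. Asymptotic convergence is proved in [4], and rates for scalar constraints are given in [15].

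More is known about Lasserre's hierarchy [13]. Nie [17] proved that, in the Archimedean case, it converges finitely under the classical optimality conditions. Huang and Nie [10] extended this to matrix inequalities. Dickinson and Povh expect a similar result once a semidefinite constraint is added to their hierarchy [4, Subsection 3.6]. They also suggest adding optimality conditions [4, Subsection 3.5].

Behind this lies a question about all methods. *If linear optimization over a cone can be done exactly, can nondegenerate polynomial problems over that cone be solved in finitely many steps?* The answer depends on the splitting $H+\Sigma$ of the second-order condition, where $H$ is the Hessian of the conic Lagrangian and $\Sigma$ is the curvature term [3].

Our contributions are as follows.

- If $H\succ0$, an explicit strengthening of the hierarchy converges finitely (Theorem 3.1).
- For typical smooth cones, and for one explicit cone, we prove an impossibility theorem in the style of Abel and Ruffini. For almost every nondegenerate objective with $H\not\succeq0$, the optimal value lies outside a field that contains the data and is closed under convex optimization (Theorem 3.8). This excludes every hierarchy over the cone, as well as objective-dependent and adaptive methods.
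- For three-dimensional cones over positively curved o-minimal curves we prove a zero–one law. If a fixed positive fraction of the curvature can be recovered near a dense set of points, then every fraction below one can. This happens exactly when a generic version of Nie's theorem holds (Theorem 3.9).
- We decide this condition for the cones of the normal, gamma and Student distributions (Theorem 4.3).

The idea behind the impossibility theorem is simple. A convex program is stable whatever positive curvature its cones have. A problem with $H\not\succeq0$ becomes singular when the curvature is scaled by a suitable $t\in(0,1)$. We construct a derivation of $\mathbb R$ that imitates this scaling. It fixes the outputs of convex programs but moves the minimizer.

Earlier obstructions to conic lifts use chains of faces [19] or maps on real closed fields [2], and Scheiderer [21] uses Kähler differentials to construct lifts. Those results concern the representation of one convex set, and I know of no earlier obstruction to adaptive sequences of convex programs.

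Several tools are borrowed. Derivations of o-minimal structures come from Wilkie [25] and Fornasiero and Kaplan [8]. Our genericity condition is a variant of Le Gal's [14], combined with Hrushovski's predimension argument [9]. The appendix follows the method of Ax [1]. The multipliers in Theorem 3.1 are of Schweighofer's type [22], and repeated roots were used to approximate logarithms in [7].

A set is *thin* if it lies in a countable union of compact null sets. Thin sets are null and meagre. A set or function is *elementary* if it is definable with parameters in the real exponential field, which is o-minimal [24]. This covers all semi-algebraic sets and the exponential, power and quantum relative entropy cones. We use cell decomposition, dimension and definable choice as in [5].

## 2 Polynomial conic optimization

We consider
$$f^*=\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n\mid g_i(x)\in\mathcal C_i\ \text{ for all } i\}.\tag{1}$$
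There are finitely many polynomial vectors $g_i$ and closed convex cones $\mathcal C_i$. The objective ranges over $\mathbb R[x]_d$ for a fixed $d\ge1$. The following assumption corresponds to the sign constraints and Assumption 2.2 of [4].

**Assumption 2.1.** *The set $\mathcal F$ is nonempty, and the constraints include $\ell_0,\dots,\ell_n\ge0$, where the $\ell_k$ are the barycentric coordinates of a simplex $\Delta$.*

### 2.1 Curved cones

Let $\mathfrak F_m$ be the set of $\varphi\in C^\infty(\mathbb R^m)$ with $\nabla^2\varphi\succeq I$. It is a complete metric space under locally uniform convergence of all derivatives. Throughout, either $\varphi\in\mathfrak F_m$ and $U=\mathbb R^m$, or $\varphi$ is a $C^2$ function with $\varphi''>0$ on an open interval $U$. Put
$$\mathcal C_\varphi=\operatorname{cl}\operatorname{cone}\{(1,u,v)\mid u\in U,\ v\ge\varphi(u)\}.$$
For example, $|u|^2$ gives a second-order cone and $e^u$ gives the exponential cone.

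For $q\in U$ let $z_q=(1,q,\varphi(q))$, and define $y_q\in\mathcal C_\varphi^*$ by
$$\langle y_q,(1,u,v)\rangle=v-\varphi(q)-\nabla\varphi(q)^\top(u-q).$$
All proper faces of $\mathcal C_\varphi$ and $\mathcal C_\varphi^*$ are polyhedral. Besides the rays $\mathbb R_+z_q$, the cone $\mathcal C_\varphi$ has finitely many faces, including itself, which we call *flat*. For $\varphi\in\mathfrak F_m$, each of the two cones has just one nonzero proper face other than the rays through the $z_q$ or $y_q$, and it is a coordinate ray.

Let $z\in\mathcal C_\varphi$ and $y\in\mathcal C^*_\varphi$ be orthogonal. The pair is *curved* if $z=\sigma z_q$ and $y=\beta y_q$ with $\sigma,\beta>0$. Otherwise $z$ lies in a flat face orthogonal to $y$.

Suppose that each $\mathcal C_i$ is $\mathbb R_+$, $\{0\}$ or some $\mathcal C_{\varphi_i}$. In the last case write $g_i=s_i\cdot(1,u_i,v_i)$ with rational functions $u_i,v_i$. We call $f$ *nondegenerate* if:

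i. it has a unique minimizer $x$;

ii. for each cone $\mathcal C_{\varphi_i}$, the point $g_i(x)$ is interior or a positive multiple of some $z_q$;

iii. reading the latter constraints as $v_i-\varphi_i(u_i)\ge0$, linear independence of the active gradients, strict complementarity and the second-order sufficient condition hold at $x$.

Let $c_i>0$ be the multipliers of these constraints and $J_i$ the Jacobian of $u_i$ at $x$. Let $T$ be the tangent space of the manifold on which all active constraints are tight. On $T$, the Hessian of the Lagrangian is $H_f+\Sigma_f\succ0$, where
$$\Sigma_f(\xi)=\sum_i c_i\,(J_i\xi)^\top\nabla^2\varphi_i(u_i)\,(J_i\xi).$$
The remainder $H_f$ is the Hessian on $T$ of the conic Lagrangian $f-\sum_i\langle y_i,g_i\rangle$, with $y_i\in\mathcal C_i^*$ the conic multipliers.

By compactness and the implicit function theorem, nondegenerate objectives form an open set. On it, the minimizer is locally a $C^1$ submersion onto the active manifold.

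**Example 2.2.** Fix $p\in U$ and $\kappa>0$ with $\kappa I\prec\nabla^2\varphi(p)$, and let $\psi=\varphi-\frac\kappa2|u|^2$. In a small simplex around $(p,\psi(p))$, impose
$$(1,u,v+\tfrac\kappa2|u|^2)\in\mathcal C_\varphi .$$
All objectives near $v-\nabla\psi(p)^\top u$ are nondegenerate and have $H_f\prec0$. The feasible set is nevertheless convex, being part of the epigraph of $\psi$.

### 2.2 Lifts and relaxations

Let $\mathcal C=\mathcal C_\varphi$. A *lift over $\mathcal C$* is a description
$$\{a\mid (a,z)\in S\text{ for some } z\in\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N\},\tag{2}$$
where $S$ is convex and elementary and each $\mathcal K_j$ is $\mathcal C$ or $\mathcal C^*$. A *convex program over $\mathcal C$* minimizes a linear function $e$ over the pairs $w=(a,z)$ in (2).

The lift is *semidefinite* if $S$ is a projected spectrahedron and every $\mathcal K_j$ is $\mathcal C$. Sets with semidefinite lifts are closed under intersections, sums, affine images and conic hulls, because projected spectrahedra are [16]. Hence they are also closed under convex hulls of finite unions.

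If no feasible $z_j$ is interior to $\mathcal K_j$, then all feasible $z_j$ lie in one proper face. This polyhedral constraint can be moved into $S$. We may thus make a feasible program *strictly feasible*, meaning that $S$ has a point with $z\in\operatorname{int}\mathcal K$. If its value $e^*$ is finite, Slater's theorem then gives $b\in\mathcal K^*$ with
$$e(w)-\langle b,z\rangle\ge e^*\quad\text{for all }w\in S.\tag{3}$$

A *relaxation* of (1) is a set of linear functionals $L$ on $\mathbb R[x]_d$, with $L(1)=1$, that has a lift and contains the evaluations at all points of $\mathcal F$. It is *exact* for $f$ if $L(f)\ge f^*$ for all its members. A *hierarchy* is a sequence of relaxations that does not depend on $f$. It *converges finitely* for $f$ if some member is exact. The conic duals of both hierarchies in [4] are of this form, and they are exact whenever the bounds in [4] equal $f^*$.

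## 3 Finite convergence

### 3.1 A hierarchy for arbitrary cones

Fix a dense sequence $w_{i,1},w_{i,2},\dots$ in each $\mathcal C_i^*$. Let $\mathcal R_r$ consist of the restrictions to $\mathbb R[x]_d$ of functionals with $L(1)=1$ and
$$\begin{aligned}&L(\ell^\alpha g_i)\in\mathcal C_i&&\text{for }|\alpha|\le r,\\ &L(h^2)\ge0,\quad L(h^2\langle w_{i,k},g_i\rangle)\ge0&&\text{for }\deg h\le r,\ k\le r.\end{aligned}$$
The first line is the construction of [4] in barycentric coordinates. The second is Lasserre's relaxation of finitely many scalar consequences of the constraints.

**Theorem 3.1.** *Let the cones $\mathcal C_i$ be arbitrary, and let $f$ have a unique minimizer $x^*$. Let $h_l=\langle y_l,g_{i(l)}\rangle$, with $y_l\in\mathcal C_{i(l)}^*$, be finitely many polynomials vanishing at $x^*$. Suppose that $f-\sum_l h_l$ has zero gradient at $x^*$, and that its Hessian there is positive definite on $\bigcap_l\nabla h_l(x^*)^\perp$. Then $\mathcal R_r$ is exact for large $r$.*

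*In particular, this holds for every nondegenerate $f$ with $H_f\succ0$.*

*Proof.* Choose $M>\max_l\max_\Delta|h_l|$ and put
$$F_s=f-f^*-\sum_l(1-h_l/M)^sh_l .$$
At $x^*$ this polynomial and its gradient vanish. Its Hessian there is that of $f-\sum h_l$ plus $\frac{2s}M\sum\nabla h_l\nabla h_l^\top$, which is positive definite for $s\ge s_0$.

On $\mathcal F$, the sequence $F_s$ increases uniformly to $f-f^*$. Using $F_{s_0}$ near $x^*$ and uniform convergence elsewhere, we find $s\ge s_0$ with $F_s>0$ on $\mathcal F\setminus\{x^*\}$. Thus $\{F_s>0\}\cup\{x^*\}$ is an open neighbourhood of $\mathcal F$.

By compactness, for some $r$ and $\delta>0$ this neighbourhood contains the set defined by $\langle w_{i,k},g_i\rangle+\delta\ge0$ for $k\le r$. The quadratic module of these inequalities is Archimedean, as it contains linear polynomials defining a simplex [11]. A polynomial belongs to a finitely generated Archimedean quadratic module if it is non-negative on the corresponding set and its only zero there is an interior point with positive definite Hessian [20]. Hence $L(F_s)\ge0$ at all large levels.

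By Pólya's theorem, each $(1-h_l/M)^s$ is a non-negative combination of the $\ell^\alpha$. Therefore $L(f)\ge f^*$ at all large levels.

For the last assertion use the conic multipliers, writing the multiplier of each equation as a sum of two nonzero numbers. ∎

### 3.2 Derivations

Let $A\subset\mathbb R$ be countable, and let $\mathcal B$ be a basis of $\mathbb R$ over $A$ for definable closure in the real exponential field. Every real number is $G(b)$ for an $A$-definable $G$ and a tuple $b$ from $\mathcal B$. As $b$ lies in no $A$-definable set with empty interior, the germ of $G$ at $b$ is $C^1$ and is determined by $G(b)$.

Let $\Omega_A$ be the real vector space with basis $\mathrm db$, $b\in\mathcal B$, and set $\mathrm d(G(b))=\nabla G(b)^\top\mathrm db$. The map $\mathrm d:\mathbb R\to\Omega_A$ obeys the chain rule for all $A$-definable $C^1$ functions.

An *$A$-derivation* is a map $\partial:\mathbb R\to\mathbb R$ obeying the same rule. These maps correspond to the linear functionals on $\Omega_A$, and their kernels are definably closed fields. We apply them entrywise to vectors and to coefficients of polynomials. The construction works in any o-minimal expansion of the real field [8, 25].

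**Lemma 3.2.**

i. *If $X$ is an $A$-definable $C^1$ cell of least dimension containing $a$, then the vectors $\partial a$ form exactly the tangent space $T_aX$.*

ii. *Let $S$ be definable with parameters in $\ker\partial$, and let $w$ minimize a linear function $\langle\ell,\cdot\rangle$ on $S$. Then $\langle\ell,\partial w\rangle=0$ and $\langle\partial\ell,\partial w\rangle\le0$.*

*Proof.* The cell $X$ is a graph over some of the coordinates. By minimality their values at $a$ are independent over $A$, so $\partial$ is arbitrary on them. This proves (i).

The pairs $(\ell,w)$ as in (ii) form a fibre of an $A$-definable family. Its parameter $c$ can be taken in $\ker\partial$ and independent over $A$. Apply (i) to $(c,\ell,w)$ and a cell inside the total space of the family. The projection of this cell to $c$ is a submersion at that point, and $(0,\partial\ell,\partial w)$ is tangent to the cell. So the fibre contains a $C^1$ curve $(\ell_t,w_t)$ through $(\ell,w)$ with velocity $(\partial\ell,\partial w)$. Now let $t\to0$ in $\langle\ell,w_t-w\rangle\ge0$ and $\langle\ell_t-\ell,w_t-w\rangle\le0$. ∎

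The function $\varphi$ need not be elementary, so the chain rule may fail for it. The failure at $q\in U$ is measured by
$$\omega_q=\mathrm d(\varphi(q))-\nabla\varphi(q)^\top\mathrm dq,\qquad \chi_q=\mathrm d(\nabla\varphi(q))-\nabla^2\varphi(q)\,\mathrm dq .$$
We call $\omega_q$ and the $m$ entries of $\chi_q$ the *forms at $q$*. For a curved pair, direct calculation gives
$$\begin{aligned}\langle y,\partial z\rangle&=-\langle\partial y,z\rangle=\sigma\beta\,\omega_q(\partial),\\ \langle\partial y,\partial z\rangle&=-\sigma\beta\,\langle\partial(\nabla\varphi(q)),\partial q\rangle\quad\text{if }\omega_q(\partial)=0.\end{aligned}\tag{4}$$
We always assume that the spans of the flat faces are defined over $A$. For orthogonal pairs that are not curved, all three inner products then vanish.

Now let all cones in (1) be $\mathcal C_\varphi$, $\mathbb R_+$ or $\{0\}$, and let $A$ contain the coefficients of the $g_i$. Let $f$ be nondegenerate with minimizer $x$, and write $u_i$ for $u_i(x)$. The stationarity equation gives
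$$\nabla f(x)^\top\partial x=\sum_ic_i\,\omega_{u_i}(\partial).\tag{5}$$
If all $\omega_{u_i}(\partial)$ vanish, applying $\partial$ to the active constraints gives $\partial x\in T$. Applying it to the stationarity equation then gives, for every $\eta\in T$,
$$(H_f+\Sigma_f)(\partial x,\eta)+\nabla(\partial f)(x)^\top\eta+\sum_ic_i\langle\chi_{u_i}(\partial),J_i\eta\rangle=0.\tag{6}$$

### 3.3 Free cones

**Definition 3.3.** A function $\varphi\in\mathfrak F_m$ is *free* if for each finite $A\subset\mathbb R$ there are a countable $A'\supseteq A$ and a set $Q\subseteq(A')^m$ with the following property. In $\Omega_{A'}$ the forms at points of $Q$ vanish, and the forms at all other points are jointly linearly independent.

**Proposition 3.4.** *For every $m\ge1$, the free functions contain a dense $G_\delta$ subset of $\mathfrak F_m$. The function with $\varphi''(u)=1+e^{u^3}$ and $\varphi(0)=\varphi'(0)=0$ is free.*

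*Proof.* The explicit function is treated in Appendix A.

Let $j(q)=(q,\varphi(q),\nabla\varphi(q),\nabla^2\varphi(q))$, $s=m(m+1)/2$ and $n_0=1+m+s$. We first show that, on a dense $G_\delta$ set,
$$\dim(j(P)/\emptyset)\ge n_0|P|\quad\text{for all finite }P\subset\mathbb R^m.\tag{7}$$
Here $\dim(a/A)$ is the least dimension of an $A$-definable set containing $a$.

Fix $k$, a compact set of $k$-tuples of distinct points, and a compact subset of a parameter-free $C^1$ cell of dimension less than $n_0k$. Countably many such choices suffice. The functions whose jets at these tuples avoid the latter compact set form an open set.

For density, consider $(1+\varepsilon)\varphi$ plus a small polynomial of degree less than $3k$, multiplied by a cutoff equal to one near the given points. By Hermite interpolation, the map from tuples and polynomials to jets is a submersion. The preimage of the cell has codimension greater than $mk$, so its projection to the space of polynomials is null. Baire's theorem now gives (7).

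Let $A$ be finite. By (7), the integer $\dim(j(P)/A)-n_0|P|$ is at least $-|A|$. Choose a finite set $Q$ minimizing it, and let $A'$ consist of $A$ and the entries of $j(Q)$. Additivity of dimension gives
$$\dim(j(P)/A')\ge n_0|P|\quad\text{whenever }P\cap Q=\emptyset.\tag{8}$$

Suppose that $\sum_{q\in P}(\alpha_q\omega_q+\beta_q^\top\chi_q)=0$ for a nonempty such $P$, with all $(\alpha_q,\beta_q)\neq0$. Let $a\in\mathbb R^l$ list $(q,\varphi(q))$ for each $q\in P$, together with $\nabla\varphi(q)$ when $\beta_q\ne0$. By Lemma 3.2(i), the vector with blocks
$$(-\alpha_q\nabla\varphi(q)-\nabla^2\varphi(q)\beta_q,\ \alpha_q,\ \beta_q)$$
is normal at $a$ to an $A'$-definable $C^2$ cell. The last entry of a block is omitted when it is zero.

The unit normal bundle of this cell has dimension $l-1$. The resulting point of the bundle determines $\nabla\varphi(q)$ when $\beta_q=0$. Otherwise it confines $\nabla^2\varphi(q)$ to an affine space of dimension $s-m$. Since $(m+1)+s=(2m+1)+(s-m)=n_0$, we obtain $\dim(j(P)/A')\le n_0|P|-1$. This contradicts (8). ∎

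**Lemma 3.5.** *Let $\varphi$ be free, with $A'$ and $Q$ as in Definition 3.3. For $a\in\mathbb R^l$ outside a thin set, the elements $\mathrm da_1,\dots,\mathrm da_l$ and the forms at points outside $Q$ are jointly linearly independent.*

*Proof.* A dependence involves the forms at a finite set $P$. Take an $A'$-definable cell $X$ of least dimension containing $\big(a,(q,\varphi(q),\nabla\varphi(q))_{q\in P}\big)$, smooth enough for Sard's theorem. Write its coordinates as $(a,(q,v,\pi))$.

By freeness and Lemma 3.2(i), the equations $v=\varphi(q)$ and $\pi=\nabla\varphi(q)$ have independent differentials on $X$ at this point. Their regular solutions form a manifold. The dependence says that $a$ is a critical value of its projection to $\mathbb R^l$. These critical values form a $\sigma$-compact null set, and only countably many cells are needed. ∎

### 3.4 Beyond the threshold

**Definition 3.6.** A field $k\subseteq\mathbb R$ is *$\mathcal C$-closed* if it is definably closed in the real exponential field and the following holds. Every convex program over $\mathcal C$ with $S$ and $e$ defined over $k$ has its value in $k\cup\{\pm\infty\}$. If the value is attained, it is attained at a point with coordinates in $k$.

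Call $\partial$ *monotone at $q$* if $\omega_q(\partial)=0$ and $\partial(\nabla\varphi(q))=t\,\nabla^2\varphi(q)\,\partial q$ for some $t>0$.

**Lemma 3.7.** *Let $\varphi\in\mathfrak F_m$. Suppose that $\partial$ is monotone at every point, and that $\partial'$ is monotone at every $q$ with $\partial q=0$. Then $k=\ker\partial\cap\ker\partial'$ is $\mathcal C_\varphi$-closed.*

*Proof.* Consider a feasible program defined over $k$. Suppose that a feasible $w=(a,z)$ minimizes $e-\langle b,\cdot\rangle$ on $S$, where $b\in\mathcal K^*$ and $\langle b,z\rangle=0$. Let $q_j$ be the points belonging to the curved pairs among the $(z_j,b_j)$.

Lemma 3.2(ii) and (4) give
$$\sum_j\sigma_j\beta_jt_j\,(\partial q_j)^\top\nabla^2\varphi(q_j)\,\partial q_j=-\langle\partial b,\partial z\rangle\le0 .$$
Hence all $\partial q_j$ vanish. So $\partial'$ is monotone at every $q_j$, and the same argument gives $\partial'q_j=0$. By monotonicity, $q_j$, $\varphi(q_j)$ and $\nabla\varphi(q_j)$ have entries in $k$. The first assertion of Lemma 3.2(ii), with (4), also gives $\partial(e(w))=\partial'(e(w))=0$. We use these conclusions in three steps.

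*Feasible points.* If the program is not strictly feasible, separation gives a nonzero $b\in\mathcal K^*$ with $\langle b,z\rangle\le0$ on $S$. Apply the above with $e=0$ and $w$ in the relative interior of the feasible set. Choose $j$ with $b_j\ne0$. The smallest face of $\mathcal K_j$ containing $z_j$ contains the $j$th component of every feasible point. It is $\{0\}$, a coordinate ray, or the ray through $z_{q_j}$ or $y_{q_j}$, so it is defined over $k$.

Move this constraint into $S$ and repeat. We reach a strictly feasible program defined over $k$. Definable choice, applied to the intersection of $S$ with a small rational box, gives a feasible point over $k$.

*Attained values.* At an optimal $w$, the multiplier in (3) satisfies the initial hypothesis, so $e^*\in k$. The first step, applied to the optimal set, gives an optimal point over $k$.

*Other finite values.* Maximize $\lambda$ over all $b\in\mathcal K^*$ such that $e-\langle b,\cdot\rangle\ge\lambda$ on $S$. This is a convex program over $\mathcal C_\varphi$ defined over $k$. By (3) it attains the value $e^*$, so the second step applies. ∎

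We can now prove the main result.

**Theorem 3.8.** *Let $\varphi$ be free, and let every cone in (1) be $\mathcal C_\varphi$, $\mathbb R_+$ or $\{0\}$. Let $A\subset\mathbb R$ be a finite set containing the coefficients of the constraints. There is a thin subset of $\mathbb R[x]_d$ outside which the following holds.*

*If $f$ is nondegenerate and $H_f$ has a negative eigenvalue, then some $\mathcal C_\varphi$-closed field contains $A$ and the coefficients of $f$, but does not contain $f^*$.*

*Proof.* Exclude the thin set of Lemma 3.5. We may then construct $A'$-derivations by prescribing $\partial f$ and the values of the forms at all points outside $Q$.

Since $H_f\not\succeq0$ and $H_f+\Sigma_f\succ0$, there are $t\in(0,1)$ and a nonzero $\xi\in T$ in the kernel of $H_f+t\Sigma_f$. By (6), a suitable linear polynomial $\partial_0f$ gives a derivation $\partial_0$ that annihilates all forms and has $\partial_0x=\xi$. In particular, $\partial_0u_i=J_i\xi$.

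Define $\partial$ by $\partial f=0$ and
$$\chi_q(\partial)=-(1-t)\nabla^2\varphi(q)\,\partial_0q\quad\text{for }q\in\{u_i\},$$
with all other forms taking the value zero. This is consistent at points of $Q$, where $\partial_0q=0$. Equation (6) becomes
$$(H_f+\Sigma_f)\,\partial x=(1-t)\Sigma_f\,\xi=(H_f+\Sigma_f)\,\xi .$$
Thus $\partial x=\xi$, and so $\partial(\nabla\varphi(u_i))=t\nabla^2\varphi(u_i)\,\partial u_i$. It follows that $\partial$ is monotone at every point.

As $\Sigma_f(\xi)>0$, one of the points $p=u_i$ has $\partial p\neq0$, and hence $p\notin Q$. Define $\partial'$ by $\partial'f=0$ and $\omega_p(\partial')=1$, with all other forms taking the value zero. It is monotone at every point except $p$.

By Lemma 3.7, the field $\ker\partial\cap\ker\partial'$ is $\mathcal C_\varphi$-closed. It contains the data, but (5) gives
$$\partial'f^*=\sum_{i:\,u_i=p}c_i>0 .\qquad∎$$

Consider an algorithm with finitely many built-in real constants, which we place in $A$. It may compare numbers, evaluate elementary functions and call an exact solver for convex programs over $\mathcal C_\varphi$. The programs and the number of calls may depend on $f$ and on earlier answers. The solver may always answer within the field of Theorem 3.8. The algorithm then outputs neither $f^*$ nor the minimizer in finitely many steps.

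Each member of a hierarchy has finitely many parameters. So every hierarchy over $\mathcal C_\varphi$ converges finitely for only a thin set of nondegenerate objectives with $H_f\not\succeq0$. By Example 2.2, such objectives can fill an open set.

Conversely, the $w_{i,k}$ in Theorem 3.1 can be chosen rational. If $H_f\succ0$, then $f^*$ therefore belongs to every $\mathcal C_\varphi$-closed field containing the data.

### 3.5 Recovering the curvature

Let $U$ be an interval and $\mathcal C=\mathcal C_\varphi$. We say that $\mathcal C$ has the *Nie property* if the following holds for every $d$ and every problem (1) with cones $\mathcal C,\mathbb R_+,\{0\}$. Some hierarchy with semidefinite lifts over $\mathcal C$ converges finitely on a dense open subset of the nondegenerate objectives.

For $\theta\in(0,1)$, let $G_\theta$ be the open set of points having a compact neighbourhood $I\subset U$ on which
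$$\varphi(u)=\tfrac\kappa2u^2+\min\{t\mid(u,t,z)\in S,\ z\in\mathcal C^N\},\qquad \theta\varphi''<\kappa<\varphi'',\tag{9}$$
for some constant $\kappa$ and projected spectrahedron $S$. Equivalently, the epigraph of $\varphi-\frac\kappa2u^2$ over $I$ has a semidefinite lift. Thus $\varphi$ reproduces itself, with a fraction $\theta$ of its curvature made explicit.

**Theorem 3.9.** *Consider the following statements:*

i. *$\mathcal C$ has the Nie property;*

ii. *$G_\theta$ is dense in $U$ for every $\theta\in(0,1)$;*

iii. *$G_\theta$ is dense in $U$ for some $\theta\in(0,1)$.*

*Then* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii). *If $\varphi$ is definable in an o-minimal expansion of the real field, all three are equivalent.*

We first explain how a hierarchy produces a lift.

**Lemma 3.10.** *Let $X,Y$ be polynomials and let $\psi$ be a convex $C^1$ function on an open interval. Suppose that, for each $\tau$ in the interval, $Y-\psi(\tau)-\psi'(\tau)(X-\tau)$ has minimum zero on $\mathcal F$, attained where $X=\tau$. If a hierarchy with semidefinite lifts converges finitely for all these objectives, then the epigraph of $\psi$ over some subinterval has a semidefinite lift.*

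*Proof.* By Baire's theorem, one member $\mathcal R$ is exact for a dense set of $\tau$ in a compact subinterval $I$. Letting $\tau\to L(X)$ shows that the epigraph over $I$ is $\{(L(X),t)\mid L\in\mathcal R,\ L(X)\in I,\ t\ge L(Y)\}$. ∎

Next, let $V\subseteq\mathbb R^{2N+2}$ be a semi-algebraic $C^2$ manifold with ambient coordinates $(u_j,v_j)_{j=0}^N$. Suppose that it contains a continuous curve
$$w(\tau)=(q_j(\tau),\varphi(q_j(\tau)))_{j=0}^N,\qquad q_0(\tau)=\tau,$$
defined on an open interval $I$. For continuous functions $c_j>0$ put
$$\Lambda_\tau=v_0-\varphi(u_0)-\sum_{j\ge1}c_j(\tau)(v_j-\varphi(u_j)),\qquad B_\tau=\sum_{j\ge1}c_j(\tau)\varphi''(q_j(\tau))\,du_j^2 .$$
Let $Z_\tau$ be the subspace of $T_{w(\tau)}V$ on which $dv_j=\varphi'(q_j)\,du_j$ for all $j\ge1$.

**Lemma 3.11.** *Let $\theta\in(0,1)$ and $\theta_0\in[0,1)$. If $\theta_0>0$, assume that $q_j(I)\subseteq G_{\theta_0}$ for $j\ge1$. Suppose that each $w(\tau)$ is a critical point of $\Lambda_\tau$ on $V$, and that*
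$$\operatorname{Hess}\Lambda_\tau+(1-\theta)\varphi''(\tau)\,du_0^2-(1-\theta_0)B_\tau\succ0\quad\text{on }Z_\tau.\tag{10}$$
*Then $G_\theta$ meets $I$.*

*Proof.* Shrink $I$ until the Zariski closure $W$ of $w(I)$ is minimal. Then $W$ is irreducible. Choose $\tau_0$ such that $w(\tau_0)$ is nonsingular on $W$ and is not a zero of any polynomial describing $V$, except those vanishing on $W$. Near this point $W\subseteq V$. We may therefore replace $V$ by $W$, which is locally given by polynomial equations with independent gradients.

Choose $\kappa_0$ slightly larger than $\theta\varphi''(\tau_0)$. For $j\ge1$ take $\kappa_j$ from (9) at $q_j(\tau_0)$, or $\kappa_j=0$ if $\theta_0=0$. Put $\psi_j=\varphi-\frac{\kappa_j}2u^2$, restricted to the corresponding interval, and $Y_j=v_j-\frac{\kappa_j}2u_j^2$. For $j\ge1$ the cone $\mathcal C_{\psi_j}$ has a semidefinite lift over $\mathcal C$.

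On a small simplex around $w(\tau_0)$, impose the equations of $V$ and the constraints $(1,u_j,Y_j)\in\mathcal C_{\psi_j}$ for $j\ge1$. With $c_0=1$, define
$$h_{j,\tau}=c_j(\tau)\big(Y_j-\psi_j(q_j)-\psi_j'(q_j)(u_j-q_j)\big).$$
On $V$, the function $h_{0,\tau}-\sum_{j\ge1}h_{j,\tau}$ vanishes and is critical at $w(\tau)$. By (10), its Hessian is positive definite on $Z_\tau$ for $\tau$ near $\tau_0$.

For large $M$, the function $h_{0,\tau}-\sum_{j\ge1}(h_{j,\tau}-Mh_{j,\tau}^2)$ is therefore strictly convex in a fixed small chart of $V$, for all $\tau$ near $\tau_0$. If the simplex is small, then $0\le h_{j,\tau}\le1/M$ on the feasible set for $j\ge1$. So $w(\tau)$ is the unique minimizer of $h_{0,\tau}$. Theorem 3.1 and Lemma 3.10 give a semidefinite lift for $\psi_0$ on an interval near $\tau_0$. ∎

*Proof of Theorem 3.9.* The implication (ii) $\Rightarrow$ (iii) is trivial. We treat the others in turn.

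(i) $\Rightarrow$ (ii). Given $p$ and $\theta$, take $\theta\varphi''(p)<\kappa<\varphi''(p)$ in Example 2.2, with $d=1$. Lemma 3.10 gives points of $G_\theta$ arbitrarily near $p$.

(ii) $\Rightarrow$ (i). Countably many hierarchies can be merged. It thus suffices to find, arbitrarily near a nondegenerate $f_0$, an open set on which some hierarchy converges finitely.

After perturbing $f_0$, each $u_i$ is either locally constant on the active manifold or has nonzero derivative there. The constant ones contribute nothing to $\Sigma_f$. Choose $\theta<1$ with $H_f+\theta\Sigma_f\succ0$ near $f_0$. Perturb $f_0$ again so that the nonconstant $u_i$ take values in $G_\theta$ at the minimizer. Let $\kappa_i$ and $\psi_i=\varphi-\frac{\kappa_i}2u^2$ be given by (9).

On a small ball around the minimizer, the corresponding constraints are equivalent to the polynomial conic constraints
$$s_i^2\cdot(1,u_i,v_i-\tfrac{\kappa_i}2u_i^2)\in\mathcal C_{\psi_i}.$$
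This change increases $H_f$ by at least $\theta\Sigma_f$. Theorem 3.1 thus gives a hierarchy for the part of $\mathcal F$ in the ball, with semidefinite lifts over $\mathcal C$. It converges finitely for all $f$ near $f_0$.

The evaluations at the remaining points of $\mathcal F$ lie in a polytope on which $L(1)=1$ and $L(f_0)>f_0^*$. Taking convex hulls with this polytope gives the required hierarchy.

(iii) $\Rightarrow$ (ii). Suppose that $G_\theta$ is dense. It suffices to show that $G_{\theta'}$ is dense for $1-\theta'=(1-\theta)^2$, and then iterate.

Take an interval on which (9) holds, let $\psi=\varphi-\frac\kappa2u^2$, and make the lift of its epigraph strictly feasible. For each interior $\tau$, choose definably a lifted point $(\tau,\psi(\tau),z(\tau))$ and a multiplier $b(\tau)$ as in (3) for the tangent at $\tau$. After shrinking the interval, these choices are $C^1$ and each index $j$ is of one of two kinds:

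- the pair is curved, with $b_j=\beta_jy_{q_j}$ and $q_j'\ne0$;
- a fixed linear subspace contains all $z_j(\tau)$ and is orthogonal to all $b_j(\tau)$.

Number the indices of the first kind $1,\dots,N$, and shrink again so that $q_j(\tau)\in G_\theta$.

Consider the points $w=(u_j,v_j)_{j=0}^N$ for which some $(u_0,v_0-\frac\kappa2u_0^2,z)\in S$ has $z_j=\sigma_j(1,u_j,v_j)$ with $\sigma_j>0$ for $1\le j\le N$, and has every other $z_j$ in its subspace. They form a semi-algebraic set containing the curve $w(\tau)$. Choose the $\sigma_j$ as semi-algebraic functions of $w$. On a subinterval, the curve lies in a $C^2$ cell $V$ on which these functions are $C^2$. By (3), on $V$,
$$v_0-\tfrac\kappa2u_0^2-\psi(\tau)-\psi'(\tau)(u_0-\tau)\ \ge\ \sum_{j=1}^N\beta_j(\tau)\sigma_j(w)\langle y_{q_j(\tau)},(1,u_j,v_j)\rangle,$$
with equality at $w(\tau)$.

Put $c_j(\tau)=\beta_j(\tau)\sigma_j(w(\tau))$. The first- and second-order conditions for this inequality say that $w(\tau)$ is critical for $\Lambda_\tau$, and that
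$$P_\tau:=\operatorname{Hess}\Lambda_\tau+\psi''(\tau)\,du_0^2-B_\tau\succeq0\quad\text{on }Z_\tau.$$
Criticality also gives $dv_0=\varphi'(\tau)du_0$ on $Z_\tau$. Hence $\operatorname{Hess}\Lambda_\tau\succeq B_\tau\succ0$ on $Z_\tau\cap\{du_0=0\}$.

Differentiating the criticality condition in $\tau$ shows that $w'(\tau)\in Z_\tau$ lies in the kernel of $\operatorname{Hess}\Lambda_\tau|_{Z_\tau}$. This Hessian is therefore positive semidefinite on $Z_\tau$, with kernel $\mathbb Rw'(\tau)$.

With $(\theta',\theta)$ in place of $(\theta,\theta_0)$, the form in (10) equals
$$\theta\operatorname{Hess}\Lambda_\tau+(1-\theta)P_\tau+(1-\theta)\big(\kappa-\theta\varphi''(\tau)\big)\,du_0^2 .$$
It is positive definite, so Lemma 3.11 completes the proof. ∎

## 4 Applications

### 4.1 Cones with a functional equation

**Corollary 4.1.** *Suppose that, near $x_0$,*
$$\varphi(x)=\Psi\big(x,\varphi(q_1(x)),\dots,\varphi(q_N(x))\big)$$
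*for semi-algebraic $C^2$ functions $\Psi$ and $q_j$. Suppose that the derivatives $c_j$ of $\Psi$ in its last $N$ arguments are positive. If*
$$\sum_jc_j\,\varphi''(q_j)\,(q_j')^2<(1-\theta)\varphi''\quad\text{at }x_0,\tag{11}$$
*then $x_0$ is in the closure of $G_\theta$.*

*Proof.* Apply Lemma 3.11 with $\theta_0=0$ and $V=\{u_j=q_j(u_0),\ v_0=\Psi(u_0,v_1,\dots,v_N)\}$. Here $Z_\tau$ is the tangent line of the curve, along which $\Lambda_\tau$ vanishes. ∎

**Example 4.2.** Each of the following functions gives a cone with the Nie property, because the left side of (11) can be made arbitrarily small at a dense set of points.

(a) *Exponentials and powers.* Let $\varphi=e^u$, or $\varphi=u^\alpha$ with $\alpha>1$ and $u>0$. Then $\varphi(x)=\varphi(x_0)(\varphi(q)/\varphi(x_0))^N$, where $q=x_0+(x-x_0)/N$ or $q=x_0(x/x_0)^{1/N}$ respectively. The left side of (11) is $\varphi''(x_0)/N$.

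(b) *The negative digamma function.* Here $\varphi(x)=\varphi(x+N)+\sum_{k=0}^{N-1}(x+k)^{-1}$, and $\varphi''(x_0+N)\to0$.

(c) *Abelian integrals.* Let $\varphi=aF+b$, where $a$, $b$ and $F'$ are algebraic. We may assume that $aF'$ is not identically zero, since otherwise $\varphi$ is algebraic and no $q_j$ is needed. Take $x_0$ where $a,b,F'$ are analytic and $a\ne0$.

By the theory of generalized Jacobians [23, Chapter V], the curve of $F'$ has a rational map $\iota$ to a real commutative algebraic group with two properties. Pullback is injective on invariant one-forms, and $F'\,dx$ is the pullback of such a form. We can therefore choose $p_1,\dots,p_g$ near $x_0$ at which the derivatives of $\iota$ form a basis of the Lie algebra.

The equation $N\sum_i(\iota(q_i)-\iota(p_i))=\iota(x)-\iota(x_0)$ defines algebraic functions with $q_i(x_0)=p_i$ and $q_i'(x_0)=O(1/N)$. It implies
$$F(x)-F(x_0)=N\sum_i(F(q_i)-F(p_i)).$$
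Substituting $F=(\varphi-b)/a$ gives an equation with $c_i=Na(x_0)/a(p_i)>0$. The left side of (11) is $O(1/N)$.

### 4.2 Cones from classical distributions

Let $Z$ have density $\rho$, distribution function $F$ and mean $\mu$. On the interior of its support put $\varphi(u)=\mathbb E|u-Z|$, so that $\varphi''=2\rho$. Up to a linear change of variables, $\mathcal C_\varphi$ models expected shortage costs.

We take $Z$ standard normal, gamma with shape $s>0$ and unit scale, or Student with $\nu>1$ degrees of freedom. Differentiation confirms that
$$\varphi=(u-\mu)(2F-1)+2h\rho,\tag{12}$$
where $h=1$, $h=u$ and $h=(\nu+u^2)/(\nu-1)$ respectively.

**Theorem 4.3.** *If $Z$ is gamma with $s\in\mathbb Z$, or Student with $\nu\in\mathbb Q$, then $\mathcal C_\varphi$ has the Nie property.*

*In all the other cases, including the normal one, it does not. More precisely, for any problem with cones $\mathcal C_\varphi,\mathbb R_+,\{0\}$, every hierarchy over $\mathcal C_\varphi$ converges finitely for only a thin set of nondegenerate objectives with $H_f\not\succeq0$.*

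*Proof.* For rational $\nu$, apply Example 4.2(c) to (12). For integer $s$ we have $\varphi=u-s+e^{-u}P(u)$, with $P$ a polynomial that is positive for $u>0$. Substitute this into $e^{-x}=e^{-x_0}(e^{x_0-q})^N$, where $q=x_0+(x-x_0)/N$. The left side of (11) is again $\varphi''(x_0)/N$.

In the other cases, fix a relaxation and make its lift strictly feasible. Let $A$ be a finite set containing all parameters of the problem, the density and the lift. Let $\mathfrak R$ and $A'$ be as in Appendix A. Outside a thin set, the coefficients of $f$ are independent over $A$ in $\mathfrak R$.

Suppose that such an $f$ is nondegenerate and that the relaxation is exact for it. Lift the evaluation at the minimizer to a feasible point, and take $b$ from (3). Index the curved pairs by $j$. Lemma 3.2(ii), (4) and (5) give
$$\sum_ic_i\,\omega_{u_i}=\sum_j\varepsilon_j\sigma_j\beta_j\,\omega_{q_j}\quad\text{in }\Omega_{A'},$$
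where $\varepsilon_j=1$ for copies of $\mathcal C_\varphi$ and $\varepsilon_j=-1$ for copies of its dual.

When $\varphi$ is even we identify $q$ with $-q$, as $\omega_q=\omega_{-q}$. By (12), $\omega_q$ is a constant multiple of $(q-\mu)\eta_0(q)$, with $\eta_0$ as in the appendix. Lemma A.1 therefore gives
$$\sum_{j:\,q_j=p}\sigma_j\beta_j\ \ge\ \sum_{i:\,u_i=p}c_i\quad\text{for every }p\notin A'.\tag{13}$$

Let $\xi\in T$. We can choose an $A$-derivation $D$ of $\mathfrak R$ with $Df$ prescribed. It annihilates $A'$ and all the forms, so by (6) we can arrange $Dx=\xi$. The second assertion of Lemma 3.2(ii), with (4) and (6), gives
$$\sum_j\sigma_j\beta_j\,\varphi''(q_j)(Dq_j)^2\le-\nabla(Df)(x)^\top\xi=(H_f+\Sigma_f)(\xi).$$
By (13), the left side is at least $\Sigma_f(\xi)$. Hence $H_f\succeq0$. Example 2.2 now shows that the Nie property fails. ∎

The cones in the second part are not free, since $\omega_q$ is a multiple of $\chi_q$. For them we exclude hierarchies, but make no claim about objective-dependent methods.

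## 5 Conclusion

A version of Nie's theorem in the generality of [4] does not exist, whichever hierarchy is used. Over a typical smooth cone, $H_f\succ0$ suffices for finite convergence, while a negative eigenvalue of $H_f$ almost always rules out every finite method based on convex programs. For the three-dimensional cones of Theorem 3.9, the missing curvature can be recovered exactly when the cone satisfies the self-reproducing equation (9).

We have not decided the case where $H_f$ is positive semidefinite and singular, nor extended the zero–one law to higher dimensions. The results concern exact solution and give no lower bounds for approximation. They also do not determine the behaviour of the particular hierarchies of [4] over second-order or semidefinite cones.

## References

[1] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.

[2] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

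[3] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[4] P. J. C. Dickinson and J. Povh. A new approximation hierarchy for polynomial conic optimization. *Comput. Optim. Appl.*, 73:37–67, 2019.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85:19–56, 1994.

[7] H. Fawzi, J. Saunderson and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.*, 19:259–296, 2019.

[8] A. Fornasiero and E. Kaplan. Generic derivations on o-minimal structures. *J. Math. Log.*, 21, 2021.

[9] E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic*, 62:147–166, 1993.

[10] L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. *Math. Program.*, 2025.

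[11] T. Jacobi and A. Prestel. Distinguished representations of strictly positive polynomials. *J. Reine Angew. Math.*, 532:223–235, 2001.

[12] G. O. Jones and A. J. Wilkie. Locally polynomially bounded structures. *Bull. Lond. Math. Soc.*, 40:239–248, 2008.

[13] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

[14] O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.*, 19:479–492, 2010.

[15] N. H. A. Mai, V. Magron, J.-B. Lasserre and K.-C. Toh. Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175.

[16] T. Netzer and R. Sinn. A note on the convex hull of finitely many projections of spectrahedra. arXiv:0908.3386.

[17] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.*, 146:97–121, 2014.

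[18] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.*, 65:485–492, 1976.

[19] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

[20] C. Scheiderer. Distinguished representations of non-negative polynomials. *J. Algebra*, 289:558–573, 2005.

[21] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[22] M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.*, 15:805–825, 2005.

[23] J.-P. Serre. *Algebraic Groups and Class Fields*. Springer, 1988.

[24] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[25] A. J. Wilkie. Some local definability theory for holomorphic functions. In *Model Theory with Applications to Algebra and Analysis*, Vol. 1. Cambridge University Press, 2008.

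## A Independence for the explicit cones

Let $\rho$ be a constant multiple of one of the following:

- (a) $e^{-u^2/2}$;
- (b) $u^{s-1}e^{-u}$ on $u>0$, with $s\notin\mathbb Z$;
- (c) $(\nu+u^2)^{-(\nu+1)/2}$, with $\nu>1$ irrational;
- (d) $e^{u^3}$.

Let $F_i$ be a primitive of $u^i\rho$, where $i=0$ in (a)–(c) and $i\in\{0,1\}$ in (d). Put
$$\eta_i(q)=\mathrm d(F_i(q))-q^i\rho(q)\,\mathrm dq .$$
Let $\mathfrak R$ be the real exponential field expanded by the restrictions of the $F_i$ to compact rational intervals in their domain. It is o-minimal [6]. Let $A$ be finite and contain the parameters of $\rho$, and let $A'$ be its definable closure in $\mathfrak R$, which is countable. The space $\Omega_{A'}$ still refers to the real exponential field.

We use two known facts.

*Fact 1* ([12]; see also [8]). Near a tuple independent over $A'$, an $A'$-definable function of the real exponential field is a coordinate of a nonsingular solution of a system of exponential polynomial equations over $A'$. Consequently, a derivation that vanishes on $A'$ and satisfies $\partial e^t=e^t\partial t$ for all $t$ is an $A'$-derivation.

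*Fact 2* ([18, Proposition 4]). Let $k\subseteq K$ be fields of characteristic zero, and let $a_1,\dots,a_l\in k$ be linearly independent over $\mathbb Q$. If $\sum_j a_j\,\mathrm dw_j/w_j+\mathrm dv=0$ in the Kähler differentials $\Omega_{K/k}$, then $v$ and all $w_j$ are algebraic over $k$.

**Lemma A.1.** *If $p\notin A'$, then $\eta_i(p)$ is not a linear combination in $\Omega_{A'}$ of forms $\eta_{i'}(q)$ with $(q,i')\ne(p,i)$. In cases* (a) *and* (c) *we also exclude $q=-p$.*

*Proof.* Choose an $A$-derivation $D$ of $\mathfrak R$ with $Dp=1$. Its kernel $k$ contains $A'$ and is algebraically closed in $\mathbb R$. We work in $\Omega_{\mathbb R/k}$, and let $E$ be the span of the closed forms $\epsilon(t)=e^{-t}\mathrm de^t-\mathrm dt$. By Fact 1, a relation in $\Omega_{A'}$ gives a relation modulo $E$.

With the rational function $r=\rho'/\rho$, put
$$\vartheta(q)=\frac{\mathrm d(\rho(q))}{\rho(q)}-r(q)\,\mathrm dq,\qquad \zeta_i(q)=\eta_i(q)-F_i(q)\,\vartheta(q).$$
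The form $\vartheta(q)$ is closed and lies in $E$, and $\mathrm d\zeta_i(q)=\vartheta(q)\wedge\zeta_i(q)$. All of $\epsilon,\vartheta,\zeta_i$ vanish on $D$. By Cartan's formula, they are annihilated by the Lie derivative along $D$. Fact 2 gives $\vartheta(p)\ne0$.

Suppose that the lemma fails, and take a shortest relation
$$\gamma=\sum_j\lambda_j\zeta_{i_j}(q_j)\in E,\qquad (q_1,i_1,\lambda_1)=(p,i,1).$$
The forms with $j\ge2$ are independent modulo $E$. Expand $\gamma$ in independent forms $\epsilon(t)$ and apply the Lie derivative. This shows that its coefficients and the $\lambda_j$ lie in $k$. Hence
$$0=\mathrm d\gamma=\vartheta(p)\wedge\gamma+\sum_{j\ge2}\lambda_j\big(\vartheta(q_j)-\vartheta(p)\big)\wedge\zeta_{i_j}(q_j).$$
By independence, $\vartheta(q_j)=\vartheta(p)$ for all $j$, and $\gamma=\lambda\,\vartheta(p)$. The Lie derivative shows that $\lambda\in k$.

Consider $q=q_j\ne p$, and put $t_j=q^{i_j}\rho(q)\,Dq/\rho(p)$. Applying Fact 2 to $\vartheta(q)-\vartheta(p)=0$ gives the following, with some $c\in k\setminus\{0\}$:

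- (a) $q^2=p^2+c$, and $t_j\in k\cdot p/q$.
- (b) If $s$ is irrational, then $q/p$ and $q-p$ both lie in $k$, which is impossible. If $s$ is rational, then $q=p+c$ and $t_j\in k\cdot(1+c/p)^{s-1}$.
- (c) $\nu+q^2=c(\nu+p^2)$ with $c\ne1$, and $t_j\in k\cdot p/q$.
- (d) $q^3=p^3+c$, and $t_j\in k\cdot p^2q^{i_j-2}$.

In each case $q$ and $t_j$ are algebraic over $k(p)$. Moreover, $t_j$ is a root of an irreducible binomial of degree at least two over $k(p)$, so its trace is zero.

Let $a=\big(\lambda+\sum_j\lambda_jF_{i_j}(q_j)\big)/\rho(p)$. The identity $\gamma=\lambda\vartheta(p)$ shows that $\mathrm da\in\mathbb R\,\mathrm dp$, so $a$ is algebraic over $k(p)$. Also,
$$Da+r(p)\,a=\pi(p)+\sum_{j:\,q_j\ne p}\lambda_jt_j .$$
Here $\pi=1$ in (a)–(c), and $\pi$ is a nonzero polynomial of degree at most one in (d). Traces commute with $D$, so the equation $a'+ra=\pi$ has a rational solution over $k$.

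In (a) and (d), such a solution has no poles. Comparing degrees gives a contradiction.

In (b) and (c), the poles of $r$ are simple and have non-integer residues. A solution must therefore be a polynomial vanishing at these poles. In (b) it has degree $l\ge1$, and $a'+ra$ also has degree $l$. In (c) it has degree $l\ge2$, and $a'+ra$ has degree $l-1$ because $l\ne\nu+1$. Both are impossible. ∎

To finish the proof of Proposition 3.4, take the primitives in (d) to vanish at zero. The explicit function is $\varphi=u^2/2+uF_0-F_1$, so
$$\omega_q=q\,\eta_0(q)-\eta_1(q),\qquad\chi_q=\eta_0(q).$$
These forms vanish for $q\in A'$. By Lemma A.1, they are jointly independent for $q\notin A'$. Hence $\varphi$ is free, with $Q=A'$. ∎
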